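\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Gather}{gather}
\DeclareMathOperator{\Reduce}{reduce}

\begin{document}
\title{Closing the $\sqrt{2}$ Gap in Universal All-to-All Encode}
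\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
In \emph{all-to-all encode}, each of~$K$ processors holds one element of a finite field and must learn a prescribed linear combination of all~$K$ elements.
For the synchronous linear $p$-port model, Wang and Raviv gave a universal algorithm, i.e., one scheduling that serves every coefficient matrix.
It takes the minimum number~$\ceil{\log_{p+1}K}$ of rounds and transfers at best about~$2\sqrt K/p$ elements in sequence, against their lower bound of~$\sqrt{2K}/p-O(1)$.
We show that for fixed~$p$ the lower bound is asymptotically attainable over every finite field, and we determine what this costs in rounds.
If~$r$ extra rounds are allowed, where~$r\to\infty$ and~$r=o(K^{1/4}/\sqrt{\log K})$, then the optimum over all universal linear algorithms is
$\frac{\sqrt{2K}}{p}\big(1+\frac{p+2+o(1)}{2pr}\big)$.
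In our algorithm a single message carries both raw data and a partial result, and the interference between the two is cancelled in advance.
\end{abstract}

\section{Introduction}
Coded storage and coded computing~\cite{Dimakis,LCC} begin with an encoding step.
When the data originates at many nodes and no coordinator exists, the nodes have to perform this step by exchanging messages.
Wang and Raviv~\cite{WR22,WR24} identified the following collective operation as the core of that task.

\begin{definition}\textbf{(All-to-all encode~\cite{WR22})}
A matrix~$A\in\bbF_q^{K\times K}$ is known to~$K$ processors, indexed by~$[0,K-1]=\{0,\ldots,K-1\}$.
Processor~$k$ starts with a packet~$x_k\in\bbF_q$.
An algorithm \emph{computes}~$A$ if, for all values of the packets, each processor~$k$ ends with~$\widetilde x_k$, where
\[
(\widetilde x_0,\ldots,\widetilde x_{K-1})=(x_0,\ldots,x_{K-1})\cdot A .
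\]
\end{definition}

We work in the model of~\cite{WR22}, which goes back to~\cite{Bruck}.
The network is complete and time is divided into rounds.
A processor has~$p$ ports, and each port can carry one outgoing and one incoming message per round.
A message is a vector over~$\bbF_q$.
Every transmitted element, and every output, is a linear combination of the elements that the processor already holds.
An algorithm takes time~$\beta C_1+\tau C_2$, where~$\beta,\tau>0$ are parameters of the system and
\begin{itemize}
\item $C_1$ is the number of rounds;
\item $C_2=\sum_t d_t$, where~$d_t$ is the length of the longest message of round~$t$.
\end{itemize}
The \emph{scheduling} of an algorithm lists the round, sender, receiver and length of each message, and its \emph{coding scheme} lists the coefficients.
An algorithm is \emph{universal} if it consists of one scheduling and, for every~$A$, a coding scheme with which that scheduling computes~$A$.

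Put~$\lambda=\ceil{\log_{p+1}K}$.
It is shown in~\cite{WR22} that universal algorithms have~$C_1\ge\lambda$ and~$C_2\ge\sqrt{2K}/p-O(1)$.
The main result there is the universal algorithm \emph{prepare-and-shoot}, for which~$C_1=\lambda$ and\footnote{This is the sum of the costs in Lemmas~3 and~4 of~\cite{WR22}. For odd~$\lambda$, the formula displayed in Theorem~1 of the arXiv text omits the term~$(p+1)^{\floor{\lambda/2}}$. Lemma~\ref{lemma:exact} below shows that this term is needed.}
\begin{equation}\label{eq:PS}
C_2=\frac{(p+1)^{\ceil{\lambda/2}}+(p+1)^{\floor{\lambda/2}}-2}{p}\ \ge\ \frac{2\sqrt K-2}{p}.
\end{equation}
The two bounds on~$C_2$ are thus asymptotically apart by a factor of at least~$\sqrt2$.

To close this gap we study~$C^*(K,r)$, the least~$C_2$ of a universal algorithm over~$\bbF_q$ with~$C_1\le\lambda+r$.
Throughout, $p$ is fixed and~$K$ grows.
Implied constants depend only on~$p$ unless stated otherwise, so all bounds are uniform in~$q$ and include the binary field.

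\subsection*{Our Contributions}
\begin{itemize}
\item We present \textbf{prepare-ricochet-shoot}, a universal algorithm that has~$C_1=(1+o(1))\log_{p+1}K$ and~$C_2=(1+o(1))\sqrt{2K}/p$ at the same time. It meets both lower bounds of~\cite{WR22}, including their leading constants.
\item We prove a lower bound that takes the number of rounds into account, and the algorithm matches it in the second-order term as well. If~$r\to\infty$ and~$r=o(K^{1/4}/\sqrt{\log K})$, then (Theorem~\ref{theorem:main})
\begin{equation}\label{eq:headline}
C^*(K,r)=\frac{\sqrt{2K}}{p}\left(1+\frac{p+2+o(1)}{2pr}\right).
\end{equation}
\item We show that the extra rounds are necessary. The leading constant~$\sqrt2/p$ is attainable if and only if~$r\to\infty$ (Corollary~\ref{corollary:cost}). If~$r=0$ and~$K$ is a power of~$p+1$, then~\eqref{eq:PS} is exactly optimal (Lemma~\ref{lemma:exact}).
\end{itemize}

\begin{remark}[Where the gain comes from]
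A processor that receives~$D$ elements and sends~$D$ elements over many rounds has about~$D^2/2$ coefficients at its disposal, one for each incoming element and each later outgoing one.
Since~$A$ has~$K$ entries per processor, this suggests~$D\approx\sqrt{2K}$.
Prepare-and-shoot first moves raw packets and then moves partial sums, so at most about~$(D/2)^2$ of the coefficients depend on~$A$.
To use nearly all of them, we let a message play both roles.
The partial sum in a message then corrupts the raw data in it, and the corruption spreads through later messages.
We arrange the scheduling so that it always spreads from one block diagonal of~$A$ to later ones, where it can be compensated for.
\end{remark}

\section{Related Works}
The closest works are~\cite{WR22} and its extended version~\cite{WR24}, whose universal bounds still differ by the factor~$\sqrt2$.
We know of no later improvement to either bound.
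The framework of~\cite{WR24} for decentralized encoding calls all-to-all encode as a subroutine, and our algorithm can be substituted there.
Earlier work on decentralized encoding includes~\cite{Dimakis,Jeong}.

Spreading the input and then reducing partial sums is also the classical pattern for parallel matrix-vector multiplication~\cite{HLP}.
Our first and last phases follow this pattern, as prepare-and-shoot does, and they use the concatenation algorithm of Bruck \textit{et al.}~\cite{Bruck}.
Kar, P\"uschel and Moura~\cite{KPM} study the computation of almost every complex matrix by~$K$ linear iterations on a fixed Hamiltonian digraph.
Their method is generic, whereas here every matrix over a given finite field must be computed.

Our main lower bound refines the counting argument of~\cite[Lemma~2]{WR22} by treating messages as subspaces, a viewpoint familiar from network coding~\cite{KK}.
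Subtracting known interference in a triangular order is an old idea in communications, as in Tomlinson--Harashima precoding~\cite{Tomlinson,HM}.
Here it is applied to the coefficients, and the work lies in finding a scheduling that admits such an order while wasting almost none of them.

\section{Lower Bounds}
The first lemma shows that long messages are wasteful, since a change of basis inside a message gives the receiver nothing new.

\begin{lemma}\label{lemma:count}
For a universal algorithm with~$T$ rounds there are integers~$0\le e_t\le\min\{d_t,(p+1)^{t-1},(p+1)^{T-t}\}$, $t\in[1,T]$, such that~$S=\sum_te_t$ and~$Q=\sum_te_t^2$ satisfy
\begin{equation}\label{eq:count}
(pS+4)^2\ \ge\ 2K+p(p+2)Q .
\end{equation}
\end{lemma}
\begin{proof}
Define~$n_1=1$, $e_t=\min\{d_t,n_t,(p+1)^{T-t}\}$ and~$n_{t+1}=n_t+pe_t$.
Then~$n_t\le(p+1)^{t-1}$, so the~$e_t$ obey the stated bounds.
Fix~$A$ and a coding scheme that computes it.
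Regard every transmitted element as a linear form in the packets, and call the dimension spanned by the elements of a message its rank.

We may assume that every message~$\bfm$ of round~$t$ has rank at most~$(p+1)^{T-t}$.
Indeed, $\bfm$ can influence at most that many processors.
Hence, if we replace~$\bfm$ by~$\bfm+\bfz$ and keep all coefficients, the vector of outputs changes by~$\bfz H$, where~$H$ has at most~$(p+1)^{T-t}$ nonzero columns.
Choose a square matrix~$\Pi$ with~$\Pi H=H$ and~$\rank\Pi=\rank H$, and let the sender transmit~$\bfm\Pi$.
The outputs do not change.
We treat the messages one at a time in this way; a treated message keeps its factor~$\Pi$, and hence its rank bound.

Next we describe~$A$ by a sequence of choices.
Let~$E_k^{(1)}$ be the span of~$x_k$.
For every message that processor~$k$ sends in round~$t$, choose a subspace of~$E_k^{(t)}$ that has dimension~$\min\{e_t,\dim E_k^{(t)}\}$ and contains the elements of the message.
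Let~$E_k^{(t+1)}$ be the sum of~$E_k^{(t)}$ and the subspaces chosen for the messages that~$k$ receives in round~$t$.
By induction, $E_k^{(t)}$ contains all forms held by~$k$ before round~$t$ and has dimension at most~$n_t$, so the required subspaces exist.
Finally, choose the form~$\widetilde x_k\in E_k^{(T+1)}$ for each~$k$. These forms determine~$A$.

The number of $e$-dimensional subspaces of~$\bbF_q^n$ is at most~$q^{e(n-e)}\prod_{i\ge1}(1-q^{-i})^{-1}<4q^{e(n-e)}$, and it is~$1$ if~$e=0$.
Given the earlier choices, a message of round~$t$ therefore offers at most~$q^{e_t(n_t-e_t+2)}$ options, and an output offers at most~$q^{n_{T+1}}$.
A round has at most~$pK$ messages, and all~$q^{K^2}$ matrices must arise. Hence
\[
K\le n_{T+1}+p\sum_te_t(n_t-e_t+2).
\]
Substituting~$n_{T+1}=1+pS$ and~$\sum_te_tn_t=S+p(S^2-Q)/2$ gives~$2K+p(p+2)Q\le p^2S^2+8pS+2$, which implies~\eqref{eq:count}.
\end{proof}

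In particular~$C_2\ge S\ge(\sqrt{2K}-4)/p$, as in~\cite{WR22}.
When there are few rounds, $Q$ is large and the bound improves.

\begin{theorem}\label{theorem:lower}
For~$2\le r\le\sqrt K$,
\[
C^*(K,r)\ \ge\ \frac{\sqrt{2K}}{p}\left(1+\frac{p+2}{2pr}\right)-O\!\left(\frac{\sqrt K\log r}{r^2}+1\right).
\]
\end{theorem}
\begin{proof}
The claim is trivial for bounded~$r$, so let~$r>5$.
Add empty rounds until~$T=\lambda+r$, and apply Lemma~\ref{lemma:count}.
Let~$h=\floor{\log_{p+1}(\sqrt K/r)}\ge0$.
The first~$h$ and the last~$h$ rounds together contribute at most~$2(p+1)^h\le2\sqrt K/r$ to~$pS$.
The other rounds therefore contribute at least~$\sqrt{2K}-4-2\sqrt K/r\ge\sqrt{2K}(1-5/r)$, and their number is~$T-2h\le r+2\log_{p+1}r+3$.
By the Cauchy--Schwarz inequality,
\[
p^2Q\ \ge\ \frac{2K(1-5/r)^2}{r+2\log_{p+1}r+3}=2K\left(\frac1r-O\!\left(\frac{\log r}{r^2}\right)\right).
\]
Now~\eqref{eq:count} gives~$(pC_2+4)^2\ge2K\big(1+\frac{p+2}{pr}-O(\frac{\log r}{r^2})\big)$, and we take square roots.
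\end{proof}

If there is no slack at all in the number of rounds, the optimum can be found exactly.

\begin{lemma}\label{lemma:exact}
If~$K=(p+1)^\lambda$, then~$C^*(K,0)$ equals the value of~$C_2$ in~\eqref{eq:PS}.
\end{lemma}
\begin{proof}
Take a universal algorithm with~$\lambda$ rounds.
A \emph{route} starts at some processor and, in each round, either stays or follows a message sent by its current processor.
At most~$(p+1)^\lambda=K$ routes start at a given processor, and at most~$K$ end there.
The all-ones matrix can be computed, so every ordered pair of processors is joined by a route, and hence by exactly one.
Both counts are thus tight, which forces every processor to send and receive~$p$ messages in every round.

Fix a message of round~$t$.
By uniqueness, the routes through it join each member of a set~$I$ of~$(p+1)^{t-1}$ processors to each member of a set~$J$ of~$(p+1)^{\lambda-t}$ processors, and no other route leads from~$I$ to~$J$.
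When the packets outside~$I$ are zero, the outputs in~$J$ are therefore linear functions of this message.
So the~$I\times J$ submatrix of every~$A$ has rank at most~$d_t$, and~$d_t\ge\min\{(p+1)^{t-1},(p+1)^{\lambda-t}\}$.
Summing over~$t$ gives the value in~\eqref{eq:PS}, which prepare-and-shoot attains.
\end{proof}

\section{Prepare, Ricochet and Shoot:\\A Universal Algorithm that Meets the Bound}\label{section:algorithm}
The algorithm has four phases.
\emph{Prepare} and \emph{shoot} are shortened versions of the phases in~\cite{WR22}.
Between them come \emph{ricochet}, which carries almost all of the traffic, and a small correction called \emph{trim}.
We use the following form of the concatenation algorithm of~\cite{Bruck} and of its reversal.
A message from a processor to itself is simply not sent.

\begin{lemma}\label{lemma:ring}
Let processors be indexed by a cyclic group~$\bbZ_M$, let~$g$ and~$m\ge1$ be integers, and let an item be a vector in~$\bbF_q^w$.
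Each of the following can be done with~$C_1\le\ceil{\log_{p+1}m}$ and~$C_2\le w\ceil{(m-1)/p}$.
\begin{itemize}
\item $\Gather(g,m)$: every processor~$i$ starts with an item~$\bfz_i$ and obtains~$\bfz_{i-\alpha g}$ for all~$\alpha\in[0,m-1]$.
\item $\Reduce(g,m)$: every processor~$i$ starts with items~$\bfz_{i,\alpha}$, $\alpha\in[0,m-1]$, and obtains~$\sum_\alpha\bfz_{i-\alpha g,\alpha}$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that every processor has gathered its items with~$\alpha<h$, where~$h<m$; initially~$h=1$.
Let~$u=\min\{h,\ceil{(m-h)/p}\}$.
Through port~$\rho\in[1,p]$, processor~$i$ receives its items with~$h+(\rho-1)u\le\alpha<\min\{h+\rho u,m\}$ from processor~$i-(h+(\rho-1)u)g$, which holds them because~$u\le h$.
Every round but the last has~$u=h$ and multiplies~$h$ by~$p+1$.
Hence there are~$\ceil{\log_{p+1}m}$ rounds.
If the last one starts with~$h$ items, the values of~$u$ add up to~$(h-1)/p+\ceil{(m-h)/p}=\ceil{(m-1)/p}$.

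The copies of~$\bfz_j$, indexed by~$\alpha$, form a tree rooted at~$j$, since each copy is delivered once.
For~$\Reduce(g,m)$, run~$\Gather(-g,m)$ backwards in time.
Copy~$\alpha$ of~$\bfz_j$ is replaced by a partial sum that starts as~$\bfz_{j-\alpha g,\alpha}$ and is added to its parent.
\end{proof}

\subsection{Parameters and Layout}
Fix an even integer~$R$ with~$2\le R\le K^{1/4}$; it will be the number of ricochet rounds. Let
\[
n=pR,\qquad v=n+1,\qquad W=(n-p+1)v .
\]
The processors will be divided into layers, and the layers into pairs numbered~$a=1,2,\ldots$\,.
Call pair~$a$ \emph{regular} if~$a\ge3R/2$.
Let~$\sigma_a=0$ if it is regular and~$\sigma_a=1$ otherwise, and define
\[
\kappa_a=2\max\{1,\floor{a/3}\},\qquad b_a=p\ceil{R/\kappa_a},\qquad W_a=(n-b_a+1-\sigma_a)v .
\]
Pair~$a$ will be responsible for~$W_a$ block diagonals of~$A$.
Since~$R$ is even we have~$p\le b_a\le n/2$, and so~$nv/2\le W_a\le W$.
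A regular pair has~$b_a=p$ and~$W_a=W$.
The other pairs handle the last diagonals, and they give up some efficiency so that their interference does not wrap around to the first ones.

Let~$L$ be the least positive even integer with~$W_1+\cdots+W_{L/2}\ge K/L$.

\begin{lemma}\label{lemma:L}
We have~$L\le\sqrt{2K/W}+O(\log R)$. In particular~$L=O(\sqrt K/R)$, and~$L^2\le K$ for all sufficiently large~$K$.
\end{lemma}
\begin{proof}
Since~$\kappa_a\ge a/3$, a pair that is not regular has~$W-W_a=(b_a-p+1)v\le(3n/a+1)v$.
Summing over~$a<3R/2$ and using~$W\ge nv/2$ gives~$\sum_a(W-W_a)\le\eta W$ for some~$\eta=O(\log R)$.
Every even~$L'\ge\sqrt{2K/W}+2\eta$ satisfies~$L'\sum_{a\le L'/2}W_a\ge L'(L'/2-\eta)W\ge K$, which proves the first claim.
The others follow from~$W\ge\max\{6,R^2/2\}$ and~$R\le K^{1/4}$.
\end{proof}

Assume from now on that~$L^2\le K$, and put~$N=\floor{K/L}\ge L$.
We name~$NL$ of the processors~$(i,\ell)$, with~$i\in\bbZ_N$ and~$\ell\in[0,L-1]$, and call them \emph{workers}.
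Worker~$(i,\ell)$ belongs to \emph{group}~$i$ and to \emph{layer}~$\ell$.
Fewer than~$N$ processors remain; we call them \emph{spares} and attach them to distinct groups.

Let~$d=L+1$.
The block~$\bfx_i\in\bbF_q^d$ has the packet of worker~$(i,\ell)$ in coordinate~$\ell$, and the packet of the spare of group~$i$ (or zero) in coordinate~$L$.
After reordering and padding with zeros, $A$ consists of~$d\times d$ blocks~$A_{i,j}$, and group~$j$ needs the coordinates of~$\widetilde\bfx_j=\sum_i\bfx_iA_{i,j}$.
For~$\delta\in[0,N-1]$, \emph{diagonal}~$\delta$ consists of the blocks~$A_{i,i+\delta}$, $i\in\bbZ_N$.

Pair~$a\in[1,L/2]$ consists of layers~$2a-2$ and~$2a-1$.
Its \emph{tile} is
\[
\cT_a=\{c_a+sv+t\ :\ \sigma_a\le s\le n-b_a,\ 0\le t\le n\},
\]
an interval of~$W_a$ integers.
We choose the integers~$c_a$ so that~$\cT_1$ ends at~$N-1$ and~$\cT_{a+1}$ ends immediately before~$\cT_a$ begins.
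By the choice of~$L$, the tiles cover~$[0,N-1]$.
Finally, each layer has an \emph{offset}:
\[
o_{2a-2}=c_a,\qquad o_{2a-1}=c_a-b_av .
\]

\subsection{The Outer Phases}
\textbf{Prepare phase:}
Every spare sends its packet to the layer-$0$ worker of its group.
Each group, indexed by~$\bbZ_L$, then runs~$\Gather(1,L)$.
Afterwards all workers of group~$i$ hold~$\bfx_i$.

The two middle phases will leave a vector~$\bfy_{i,\ell}\in\bbF_q^d$ at each worker~$(i,\ell)$, such that
\begin{equation}\label{eq:goal}
\sum_{\ell=0}^{L-1}\bfy_{j-o_\ell,\ell}=\widetilde\bfx_j\qquad\text{for all }j\in\bbZ_N .
\end{equation}

\textbf{Shoot phase:}
The sets~$\{(j-o_\ell,\ell):\ell\in[0,L-1]\}$, $j\in\bbZ_N$, partition the workers.
Each of them runs~$\Reduce(1,L)$, so that its member in layer~$\ell$ obtains coordinate~$\ell$ of the sum in~\eqref{eq:goal}, and its member in layer~$0$ also obtains coordinate~$L$.
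One more round moves coordinate~$\ell$ to worker~$(j,\ell)$, and another moves coordinate~$L$ to the spare of group~$j$.

\begin{lemma}\label{lemma:outer}
The prepare and shoot phases together have~$C_1\le\lambda+5$ and~$C_2\le2L/p+O(\log L)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:ring} they take at most~$2\ceil{\log_{p+1}L}+3$ rounds, and~$L^2\le K$.
Items have length one, except that those originating at layer~$0$ (in prepare) or destined for it (in shoot) have length two.
A message contains at most one longer item, so~$C_2\le2\ceil{(L-1)/p}+2\ceil{\log_{p+1}L}+3$.
\end{proof}

\subsection{The Middle Phases}
\textbf{Ricochet phase:}
This phase has~$R$ rounds, and all pairs run it in parallel.
We number the combinations of a round and a port by \emph{slots}~$s\in[1,n]$, so that slot~$s$ lies in round~$\ceil{s/p}$.
In pair~$a$, write~$U_i=(i,2a-2)$ and~$V_i=(i,2a-1)$.
In slot~$s$, for every~$i\in\bbZ_N$,
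\begin{itemize}
\item $U_i$ sends~$d$ elements to~$V_{i+sv}$; this is a \emph{long hop}, of \emph{shift}~$sv$;
\item $V_i$ sends~$d$ elements to~$U_{i+s}$; this is a \emph{short hop}, of shift~$s$.
\end{itemize}
Each worker sends and receives one message per slot, so the scheduling is valid.
It has~$C_1=R$ and~$C_2=R(L+1)$.

In pair~$a$, the \emph{stage} of slot~$s$ is~$\ceil{s/b_a}$.
There are at most~$\kappa_a$ stages.
Since~$p$ divides~$b_a$, a later stage lies in later rounds; in a regular pair the stages are just the rounds.
A \emph{walk} is a nonempty sequence of hops with strictly increasing stages, each of which starts where the previous one ends.

The coding scheme consists of a~$d\times d$ matrix~$B_f$ for every hop~$f$, and a~$d\times d$ matrix~$G_{f',f}$ for every two-hop walk~$(f',f)$.
We call these the \emph{coefficients} of the walks~$(f)$ and~$(f',f)$, respectively.
On a hop~$f$ that leaves group~$i$, the message is
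\begin{equation}\label{eq:message}
\bfm_f=\bfx_i+\sum_{f':\,(f',f)\text{ is a walk}}\bfm_{f'}G_{f',f}.
\end{equation}
At the end of the phase, worker~$(i,\ell)$ sets~$\bfy_{i,\ell}=\sum_f\bfm_fB_f$, where~$f$ ranges over the hops that enter it.

For a walk~$\pi=(f_1,\ldots,f_k)$ that ends in layer~$\ell$, define its \emph{weight} and its \emph{value} by
\[
\wt(\pi)=G_{f_1,f_2}\cdots G_{f_{k-1},f_k}B_{f_k},\qquad
\val(\pi)=o_\ell+\sum_{h=1}^k(\text{shift of }f_h).
\]
The value is an integer and is not reduced modulo~$N$.
Expanding~\eqref{eq:message} gives
\begin{equation}\label{eq:walks}
\sum_\ell\bfy_{j-o_\ell,\ell}=\sum_i\bfx_iM_{i,j},\qquad\text{where}\quad
M_{i,i+\delta}=\sum_{\substack{\pi\text{ starts in group }i\\ \val(\pi)\equiv\delta\ (\mathrm{mod}\ N)}}\wt(\pi).
\end{equation}
The following two properties will make the equations for the coefficients triangular.

\begin{lemma}\label{lemma:values}
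(i) Deleting the first or the last hop of a walk with at least two hops strictly decreases its value.
(ii) A walk with at least three hops has value at most~$N-1$.
\end{lemma}
\begin{proof}
Let the walk belong to pair~$a$.

(i) Deleting the first hop subtracts its shift, which is positive.
Deleting the last hop also changes the final layer.
If this hop lies in slot~$s$, the value drops by~$s+b_av$ when the hop is short and by~$(s-b_a)v$ when it is long.
The hop is not in the first stage, so~$s>b_a$, and both amounts are positive.

(ii) The walk has at most~$\kappa_a$ hops, so~$\kappa_a>2$ and hence~$\kappa_a/2=\floor{a/3}$.
Long and short hops alternate, so there are at most~$a/3$ of each kind.
Both offsets of the pair are at most~$c_a$, and~$v\ge3$. The value is thus at most
\[
c_a+\frac a3(nv+n)\le c_a+\frac49\,anv .
\]
On the other hand, $\cT_a$ ends at~$c_a+(n-b_a)v+n\ge c_a+nv/2$, and it is followed by~$a-1$ tiles of size at least~$nv/2$ each.
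Therefore~$N-1\ge c_a+anv/2$.
\end{proof}

We now assign to each block~$A_{i,i+\delta}$, $\delta\in[0,N-1]$, a \emph{designated} walk~$\pi_{i,\delta}$.
Let~$\cT_a$ be the tile that contains~$\delta$, and write~$\delta=c_a+sv+t$ as in the definition of~$\cT_a$.
Then~$\pi_{i,\delta}$ is the walk of pair~$a$ that starts in group~$i$ and consists of
\begin{enumerate}
\item a long hop in slot~$s+b_a$, if~$t=0$;
\item a short hop in slot~$t$, if~$s=0$ and~$t\ge1$;
\item a long hop in slot~$s$ and then a short hop in slot~$t$, if~$s,t\ge1$ and~$\ceil{s/b_a}<\ceil{t/b_a}$;
\item a short hop in slot~$t$ and then a long hop in slot~$s+b_a$, if~$s,t\ge1$ and~$\ceil{s/b_a}\ge\ceil{t/b_a}$.
\end{enumerate}
These slots exist because~$s\le n-b_a$, and in cases~3 and~4 the stages increase.
Cases~2 and~3 end in the layer with offset~$c_a$, and cases~1 and~4 end in the layer with offset~$c_a-b_av$.
Hence~$\val(\pi_{i,\delta})=\delta$ in every case.
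In particular, distinct blocks have distinct designated walks.
Table~\ref{table:tile} gives an example.

\begin{table}[t]
\centering
\caption{The tile of a regular pair for $p=1$ and $R=4$. Here $\sL_s$ and $\sS_s$ are the long and short hops in slot $s$. Every pattern of one or two hops occurs exactly once.}
\label{table:tile}
\begin{tabular}{c|ccccc}
 &$t=0$&$t=1$&$t=2$&$t=3$&$t=4$\\\hline
$s=0$&$\sL_1$&$\sS_1$&$\sS_2$&$\sS_3$&$\sS_4$\\
$s=1$&$\sL_2$&$\sS_1\sL_2$&$\sL_1\sS_2$&$\sL_1\sS_3$&$\sL_1\sS_4$\\
$s=2$&$\sL_3$&$\sS_1\sL_3$&$\sS_2\sL_3$&$\sL_2\sS_3$&$\sL_2\sS_4$\\
$s=3$&$\sL_4$&$\sS_1\sL_4$&$\sS_2\sL_4$&$\sS_3\sL_4$&$\sL_3\sS_4$
\end{tabular}
\end{table}

Let~$\cD$ be the set of~$\delta\in[0,N-1]$ that fall under case~1 or case~2.
On these diagonals we accept a small error, because the matrices~$B_f$ have to remain invertible.

\begin{lemma}\label{lemma:ricochet}
For every~$A$ there are a coding scheme and diagonal~$d\times d$ matrices~$\Delta_{i,\delta}$, with~$\Delta_{i,\delta}=0$ for~$\delta\notin\cD$, such that
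\[
M_{i,i+\delta}+\Delta_{i,\delta}=A_{i,i+\delta}\qquad\text{for all }i\in\bbZ_N\text{ and }\delta\in[0,N-1].
\]
\end{lemma}
\begin{proof}
Set~$B_f=I$ whenever~$(f)$ is not designated, and~$G_{f',f}=0$ whenever~$(f',f)$ is not designated.
The coefficients of the designated walks are the unknowns.
Write~$M_{i,i+\delta}=\wt(\pi_{i,\delta})+Z_{i,\delta}$.
We claim that~$Z_{i,\delta}$ depends only on unknowns that belong to walks of value less than~$\delta$.

Let~$\pi\ne\pi_{i,\delta}$ occur in the sum~\eqref{eq:walks}.
It is not designated, since a designated walk is determined by its starting group and its value modulo~$N$.
If~$\pi$ has one hop, its weight is~$I$.
If two consecutive hops of~$\pi$ do not form a designated walk, its weight is~$0$; this covers the case of two hops.
Otherwise, $\pi$ has at least three hops and contains a designated walk, whose value is nonnegative.
Lemma~\ref{lemma:values} then gives~$0<\val(\pi)\le N-1$, so~$\val(\pi)=\delta$.
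Every factor of~$\wt(\pi)$ is the coefficient of a proper contiguous subwalk of~$\pi$, and by Lemma~\ref{lemma:values}(i) that subwalk has value less than~$\delta$.
This proves the claim.

We choose the unknowns in the order~$\delta=0,1,\ldots,N-1$, keeping every~$B_f$ invertible.
When~$\delta$ is reached, the matrix~$Y=A_{i,i+\delta}-Z_{i,\delta}$ is already determined for each~$i$.
If~$\pi_{i,\delta}=(f',f)$, then~$B_f$ is either~$I$ or was chosen earlier, by Lemma~\ref{lemma:values}(i), and we set~$G_{f',f}=YB_f^{-1}$.
If~$\pi_{i,\delta}=(f)$, we set~$B_f=Y-\Delta_{i,\delta}$, where~$\Delta_{i,\delta}$ is a diagonal matrix that makes this difference invertible.

It is a standard fact that such a matrix exists over every field.
Choose its diagonal entries in order, keeping the leading principal minors of the difference nonzero.
The $h$-th minor is an affine function of the $h$-th entry, and its slope is, up to sign, the previous minor.
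So one of the entries~$0$ and~$1$ makes it nonzero.
\end{proof}

\textbf{Trim phase:}
By~\eqref{eq:walks} and Lemma~\ref{lemma:ricochet}, we obtain~\eqref{eq:goal} once we add
\begin{equation}\label{eq:missing}
\sum_{\delta\in\cD}\bfx_{j-\delta}\Delta_{j-\delta,\delta}
\end{equation}
to its left-hand side, for every~$j$.
This is cheap for two reasons: the~$d$ coordinates do not interact, and~$\cD$ is sparse and has arithmetic structure.

\begin{lemma}\label{lemma:trim}
The terms~\eqref{eq:missing} can be added by a scheduling that does not depend on~$A$, with~$C_1=O(\log R)$ and~$C_2=O(\sqrt K/R^2+K^{1/4})$.
\end{lemma}
\begin{proof}
Every tile size is a multiple of~$v$ and is at most~$nv$.
So the tile elements with~$t=0$ form an arithmetic progression with difference~$v$ and at most~$Ln$ terms.
The remaining elements of~$\cD$ have the form~$c_a+t$ with~$t\in[1,n]$ and~$a$ regular, and these~$c_a$ form a progression with difference~$W$.
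Hence~$\cD$ is covered by two sets of the form~$\{c+\alpha g+\gamma h:0\le\alpha<n,\ 0\le\gamma<L\}$, one with~$(g,h)=(v,nv)$ and one with~$(g,h)=(1,W)$.

Let~$m=\min\{n,\ceil{\sqrt{L/n}}\}$.
Cutting the range of~$\gamma$ into runs of length~$m^2n$, we cover~$\cD$ by~$J=2\ceil{L/(m^2n)}$ \emph{boxes} of the form
\[
\{c+\alpha g+\gamma h+\gamma'mh\ :\ 0\le\alpha<n,\ 0\le\gamma<m,\ 0\le\gamma'<mn\}.
\]
Assign each~$\delta\in\cD$ to one box that contains it, and to one triple~$(\alpha,\gamma,\gamma')$ that represents it there.
Since~$n\ge2$ and~$L$ is even, $J\le L$.
Give each box~$\floor{L/J}\ge L/(2J)$ layers of its own, and partition the~$d\le3L/2$ coordinates among these layers, at most~$3J$ to a layer.

Consider one such layer~$\ell$, and restrict all vectors and diagonal matrices to its coordinates.
The layer runs~$\Gather(g,n)$ on the blocks, and then~$\Gather(h,m)$ on the resulting bundles of~$n$ blocks.
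Worker~$(i,\ell)$ now holds~$\bfx_{i-\alpha g-\gamma h}$ for all~$\alpha<n$ and~$\gamma<m$.
For each~$\gamma'<mn$ it computes
\[
\bfu_{i,\gamma'}=\sum_\delta\bfx_{i-\alpha g-\gamma h}\,\Delta_{i-\alpha g-\gamma h,\,\delta},
\]
where~$\delta$ ranges over the elements assigned to the box whose triple~$(\alpha,\gamma,\gamma')$ has this last entry.
After~$\Reduce(mh,mn)$, worker~$(i,\ell)$ holds~$\sum_\delta\bfx_{i+c-\delta}\Delta_{i+c-\delta,\delta}$, summed over all~$\delta$ assigned to the box.
This is the layer's share of~\eqref{eq:missing} for~$j=i+c$.
In one more round the worker sends it to~$(j-o_\ell,\ell)$, which adds it to the corresponding coordinates of~$\bfy_{j-o_\ell,\ell}$.

All layers work in parallel, and each coordinate of each term of~\eqref{eq:missing} is added exactly once.
By Lemma~\ref{lemma:ring} and~$m\le n$, we have~$C_1=O(\log n)$ and
\[
C_2=O(Jmn)=O(L/m+mn)=O\big(L/n+\sqrt{Ln}+n\big).
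\]
The claim follows from~$n=pR$, $L=O(\sqrt K/R)$ and~$R\le K^{1/4}$.
\end{proof}

We can now add up the four phases.

\begin{theorem}\label{theorem:upper}
Let~$K$ be sufficiently large in terms of~$p$, and let~$R$ be even with~$2\le R\le K^{1/4}$.
Over every finite field, prepare-ricochet-shoot is a universal algorithm with~$C_1\le\lambda+R+O(\log R)$ and
\[
C_2\ \le\ \frac{\sqrt{2K}}{p}\left(1+\frac{p+2}{2pR}\right)+O\!\left(\frac{\sqrt K}{R^2}+K^{1/4}+R\log R\right).
\]
\end{theorem}
\begin{proof}
The scheduling depends only on~$K$, $p$ and~$R$.
Lemmas~\ref{lemma:ricochet} and~\ref{lemma:trim} establish~\eqref{eq:goal} for every~$A$, so the shoot phase delivers the correct outputs.
The bound on~$C_1$ follows from Lemmas~\ref{lemma:outer} and~\ref{lemma:trim}.
The same lemmas, together with the cost~$R(L+1)$ of the ricochet phase, give
\[
C_2\le\frac{n+2}{p}\,L+O\big(\sqrt K/R^2+K^{1/4}\big).
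\]
By Lemma~\ref{lemma:L},
\[
\frac{n+2}{p}\,L\le\frac{\sqrt{2K}}{p}\cdot\frac{n+2}{\sqrt{(n-p+1)(n+1)}}+O(R\log R).
\]
The last fraction equals~$1+\frac{p+2}{2n}+O(n^{-2})$, and~$n=pR$.
\end{proof}

\begin{remark}
Taking~$R$ of order~$\sqrt{\log K}$ gives~$C_1=(1+o(1))\log_{p+1}K$ and~$C_2=(1+o(1))\sqrt{2K}/p$.
This one algorithm is therefore within a factor~$1+o(1)$ of the fastest universal algorithm for all~$\beta$ and~$\tau$ at once.
Its coding scheme is found deterministically with polynomially many field operations, because~$Z_{i,\delta}$ can be evaluated through~\eqref{eq:message} with the unknowns not yet chosen set to zero.
\end{remark}

\section{The Trade-off Between $C_1$ and $C_2$}
Combining the two preceding sections gives our main result.

\begin{theorem}\label{theorem:main}
Fix~$p$. For every finite field and all integers~$K$ and~$r$ with~$2\le r\le K^{1/4}$,
\[
C^*(K,r)=\frac{\sqrt{2K}}{p}\left(1+\frac{p+2}{2pr}\right)+O\!\left(\frac{\sqrt K\log r}{r^2}+K^{1/4}+r\log r\right).
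\]
In particular, \eqref{eq:headline} holds if~$r\to\infty$ and~$r=o(K^{1/4}/\sqrt{\log K})$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{theorem:lower}.
If~$r$ is bounded in terms of~$p$, the upper bound only asserts~$C^*(K,r)=O(\sqrt K)$, which follows from~\eqref{eq:PS}.
Otherwise~$K\ge r^4$ is large, and there is an even~$R\le r$ with~$R=r-O(\log r)$ for which Theorem~\ref{theorem:upper} gives~$C_1\le\lambda+r$.
The upper bound follows because~$1/R=1/r+O(r^{-2}\log r)$.
In the range stated for~\eqref{eq:headline}, each of the three error terms is~$o(\sqrt K/r)$.
\end{proof}

For the running time, let~$\Theta^*$ be the minimum of~$\beta C_1+\tau C_2$ over universal algorithms, and let~$E=\Theta^*-\beta\lambda-\tau\sqrt{2K}/p$ be its excess over the main terms of the lower bounds in~\cite{WR22}.

\begin{corollary}\label{corollary:cost}
Fix~$p$ and let~$K\to\infty$.
\begin{enumerate}
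\item For~$r=r(K)\ge0$, we have~$C^*(K,r)=(1+o(1))\sqrt{2K}/p$ if and only if~$r\to\infty$.
\item If~$\beta$ and~$\tau$ are fixed, then~$E=\Omega(K^{1/4})$ and~$E=O(K^{1/4}\sqrt{\log K})$, with constants depending on~$p$, $\beta$ and~$\tau$.
\item If~$\beta/\tau=\omega(\log K)$ and~$\beta/\tau=o(\sqrt K)$, then~$E=(1+o(1))\,(2K)^{1/4}\sqrt{2(p+2)\beta\tau}\,/p$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let~$X(r)=C^*(K,r)-\sqrt{2K}/p$.
This function is nonincreasing, it is at least~$-4/p$ by Lemma~\ref{lemma:count}, and~$E=\min_{r\ge0}(\beta r+\tau X(r))$.

1) If~$r\to\infty$, apply Theorem~\ref{theorem:main} with~$\min\{r,\floor{K^{1/5}}\}$ extra rounds.
Otherwise~$r\le r_1$ for infinitely many~$K$, where the constant~$r_1$ may be taken as large as we wish.
For these~$K$, Theorem~\ref{theorem:lower} gives~$X(r)\ge X(r_1)=\Omega(\sqrt K/r_1)$.

2) For the upper bound take~$r=\floor{K^{1/4}/\sqrt{\log K}}$ in Theorem~\ref{theorem:main}.
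For the lower bound, either~$r>K^{1/4}$, or~$X(r)\ge X(\floor{K^{1/4}})=\Omega(K^{1/4})$ by Theorem~\ref{theorem:lower}.

3) Put~$\mu=(p+2)\sqrt{2K}/(2p^2)$ and~$r_0=\sqrt{\mu\tau/\beta}$.
The assumptions say that~$r_0\to\infty$ and~$r_0=o(K^{1/4}/\sqrt{\log K})$.
By Theorem~\ref{theorem:main}, $X(r)=(1+o(1))\mu/r$ uniformly for~$r_0/4\le r\le4r_0$.
The minimum of~$\beta r+\tau X(r)$ in this range is thus~$(2+o(1))\beta r_0$.
Below the range, monotonicity gives~$\tau X(r)\ge(4-o(1))\beta r_0$.
Above it, $\beta r+\tau X(r)\ge4\beta r_0-4\tau/p=(4-o(1))\beta r_0$.
Hence~$E=(2+o(1))\sqrt{\mu\beta\tau}$, as claimed.
\end{proof}

\section{Discussion and future work}
Our bounds are asymptotic in~$K$ for fixed~$p$, and we have not optimized the constants that decide when the new algorithm overtakes prepare-and-shoot.
Both ends of the trade-off remain partly open.
For bounded~$r$, we know the leading constant of~$C^*(K,r)$ only in the case of Lemma~\ref{lemma:exact}.
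With unlimited rounds, we place the optimal~$C_2$ between~$\sqrt{2K}/p-O(1)$ and~$\sqrt{2K}/p+O(K^{1/4}\sqrt{\log K})$, and it would be interesting to know whether an additive constant is achievable.
A number of ports that grows with~$K$ is a further natural direction.

\end{document}
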